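# How Small Can a Node-Based Formulation of the Rooted Connected Subgraph Problem Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The node-separator model for the *Rooted Maximum Node-Weight Connected Subgraph Problem* (RMWCS) can have exponentially many constraints. We ask whether, on a given graph, some other integer program in the node variables can be much smaller. We consider the problem without terminals and budget. Let $\rho$ be the minimum number of linear inequalities in such a program, and let $\sigma$ be the number of separators that the separator model cannot do without. We prove that every rooted digraph with $n$ non-root nodes satisfies $\rho\le\sigma\le(n\rho)^{\lambda+1}$, where $\lambda$ is the largest number of twinless nodes on a chordless path from the root. For undirected graphs and the worst choice of the root, a similar bound holds with holes in place of paths.

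Consequently, a class of connected graphs that has bounded hole length, or is closed under adding twins, has polynomial-size node-based formulations if and only if it has polynomially many minimal separators. Some restriction is necessary: there are graphs of maximum degree four that need exponentially many separator inequalities, yet have a formulation of quadratic size. The exponents in our bounds are optimal up to a logarithmic factor.

## 1. Introduction

In the RMWCS one selects nodes of a node-weighted digraph so that every selected node can be reached from a root through selected nodes, and the total weight is maximum. Álvarez-Miranda, Ljubić and Mutzel [1] propose three models that use node variables only. They compare the LP bounds of these models and identify the one based on node separators as the strongest. All three can have exponential size. In this paper we compare formulations by size, and we admit *every* system of linear inequalities in the node variables as a competitor.

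The minimum size of such a system is the *index* of Jeroslow [7]. Up to an additive term $n+1$, it equals the *relaxation complexity* of Kaibel and Weltge [8]. They use *hiding sets* to prove exponential lower bounds for tours, arborescences and connected edge sets of complete graphs; see [2] for a refinement by colorings. Chiarelli and Milanič [4] use minimal cutsets to characterize the graphs whose connected dominating sets are described by one inequality. Wang, Buchanan and Butenko [10] determine when separator and indegree inequalities describe the unrooted connected subgraph polytope. We are not aware of earlier results that bound the size of node-based connectivity formulations from both sides, graph by graph.

A separate line of work studies *tame* graph classes, that is, classes with polynomially many minimal separators [5, 6, 9]. Gartland and Lokshtanov [6] count separators through their intersections with neighborhoods, and bound the number of these intersections by excluding certain induced subgraphs. We borrow this way of counting, but we bound the intersections by the size of an arbitrary formulation.

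**Our Contribution.** We identify the separators that the separator model needs, and list them in output-polynomial time. Our main results show that their number is polynomially related to the size of the best formulation, unless the graph has chordless paths (Theorem 1) or holes (Theorem 2) with many twinless nodes. If every node has a twin, the two quantities differ by a factor of at most $n$, which is tight up to a constant. For the classes named in the abstract, this gives a polyhedral characterization of tameness. Finally, we show that long twinless paths do permit exponential savings, and that the exponents $\lambda+1$ and $\mu+2$ of Theorems 1 and 2 cannot be improved by more than a logarithmic factor (Theorem 3).

**Outline of the Paper.** Section 2 introduces essential separators and the resulting formulation. The lower bounds are proved in Section 3, and their tightness is studied in Section 4.

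## 2. Node-Based Formulations for the RMWCS

**Definitions and Notation.** Let $G=(V\cup\{r\},A)$ be a digraph with $n=|V|$ in which every node is reachable from the root $r$. Arcs entering $r$ are ignored. An undirected graph is treated as a bidirected one. A set $S\subseteq V$ is *feasible* if each of its nodes is reachable from $r$ in $G[S\cup\{r\}]$. The empty set is feasible, and unions of feasible sets are feasible. As in the polyhedral study of [1], there are no terminals and no budget.

Let $\Gamma(S)$ be the set of nodes in $V\setminus S$ entered by an arc from $S\cup\{r\}$. Let $D^-(S)$ be the set of nodes outside $S$, possibly including $r$, that have an arc into $S$. A nonempty set is *strong* if it induces a strongly connected subgraph; singletons are strong. We write $\chi^S$ for the incidence vector of $S$, and $y(S)=\sum_{v\in S}y_v$.

A *formulation* is a system of linear inequalities in $y\in\mathbb R^V$, with arbitrary real coefficients, whose 0/1 solutions are exactly the incidence vectors of feasible sets. Let $\rho=\rho(G,r)$ be the minimum number of inequalities in a formulation. The model $(CUT_r)$ of [1] is the formulation

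$$y(N)\ge y_k\qquad \forall k\in V,\ \forall N\subseteq V\setminus\{k\}\text{ meeting every }(r,k)\text{ path}.\tag{1}$$

### 2.1 Essential Separators

A *block* is a pair $(L,W)$ of subsets of $V$ such that $L$ is feasible, $W$ is strong, and

$$W\cap(L\cup\Gamma(L))=\emptyset,\qquad \Gamma(L)\subseteq D^-(W).$$

We then call $N=\Gamma(L)$ an *essential separator*. It determines $L$, which consists of the nodes of $V$ reachable from $r$ in $G-N$. Let $\sigma=\sigma(G,r)$ be the number of essential separators.

If $W\subseteq V$ is strong and $r\notin D^-(W)$, let $L(W)$ be the set of nodes of $V$ reachable from $r$ in $G-D^-(W)$. Then $(L(W),W)$ is a block.

**Proposition 1.**

(a) *The following $\sigma$ inequalities are a formulation, so that $\rho\le\sigma$:*

$$y\big(V\setminus(L\cup N)\big)\le n\,y(N)\qquad\text{for all essential }N=\Gamma(L).\tag{2}$$

(b) *The smallest formulation contained in (1) has between $\sigma$ and $n\sigma$ inequalities.*

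(c) *The essential separators can be listed in time polynomial in $n$ and $\sigma$.*

*Proof.* (a) A feasible set that avoids $N$ lies in $L$, so (2) is valid. Let $Y$ be infeasible, and let $U$ be the set of its nodes that are unreachable in $G[Y\cup\{r\}]$. Choose a strong component $W$ of $G[U]$ that no other component enters. Then $D^-(W)$ avoids $Y\cup\{r\}$. Hence $N=\Gamma(L(W))$ is essential and avoids $Y$, and $\chi^Y$ violates (2).

(b) By the same argument, the inequalities (1) with essential $N$ suffice. For the lower bound, choose one block $(L,W)$ for each essential separator. The set $L\cup W$ is infeasible, so it violates some inequality $y(N')\ge y_k$ of the subsystem. Then $N'$ avoids $L\cup W$, and $k\in W$. Each $v\in\Gamma(L)$ lies on an $(r,k)$ path within $\{r,v\}\cup L\cup W$, so $\Gamma(L)\subseteq N'$. Thus $L$ is the set reachable from $r$ in $G-N'$, and different essential separators require different inequalities.

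(c) We adapt the generation of minimal separators in [3]. Fix $k\in V\setminus\Gamma(\emptyset)$. For a feasible $K$ with $k\notin K\cup\Gamma(K)$, let $W_K$ be the strong component of $k$ in $G[V\setminus(K\cup\Gamma(K))]$. Put $\mathrm{cl}(K)=L(W_K)$, which contains $K$.

Let $(L,W)$ be a block with $k\in W$ and $K\subseteq L$. Then $\mathrm{cl}(K)$ is defined and $W\subseteq W_K$. Hence $\Gamma(L)\subseteq W_K\cup D^-(W_K)$, so $\mathrm{cl}(K)$ avoids $\Gamma(L)$ and lies in $L$.

Start with $\mathrm{cl}(\emptyset)$. From each new set $K$, generate $\mathrm{cl}(K\cup\{v\})$ for all $v\in\Gamma(K)$ for which it is defined. If $K\subsetneq L$, any $v\in\Gamma(K)\cap L$ yields a larger subset of $L$, so $L$ is eventually found. Repeat this for every $k$. $\square$

## 3. Lower Bounds for Arbitrary Formulations

Two nodes of $V$ are *twins* if exchanging them is an automorphism of $G$. This partitions $V$ into classes of mutual twins. Let $T$ be the set of nodes that have a twin. The nodes of $V\setminus T$ are *twinless*.

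Choose maps $\varphi_1,\varphi_2:V\to V$ that send each class to one of its members, with $\varphi_1(v)\ne\varphi_2(v)$ for $v\in T$. Put $\varphi_i(r)=r$. For distinct nodes $u,v$ that are not twins, and for $i,j\in\{1,2\}$,

$$(u,v)\in A\iff(\varphi_i(u),\varphi_j(v))\in A.\tag{3}$$

In particular, both maps preserve feasible sets and strong sets.

In a block $(L,W)$, no node $u\in L\cup\Gamma(L)$ is a twin of a node $w\in W$. Indeed, there is an $(r,u)$ path with interior in $L$, and exchanging $u$ and $w$ would show that $w\in L\cup\Gamma(L)$.

### 3.1 Revealing a Block in Stages

Let $K$ be feasible and let $(L,W)$ be a block with $K\subseteq L$. Define $\mathrm{ext}(K,L)$ as the largest feasible subset of

$$L\cap\big(K\cup\Gamma(K)\cup T\big).$$

This set contains $K$ and $\Gamma(K)\cap L$. Let $\mathcal F(K)$ be the family of all sets $\mathrm{ext}(K,L)$ obtained as the block varies. The next lemma is a hiding-set argument in the sense of [2, 8].

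**Lemma 1.** *For every feasible $K$ we have $|\mathcal F(K)|\le n\rho$.*

*Proof.* For each $F\in\mathcal F(K)$, fix a block $(L_F,W_F)$ with $K\subseteq L_F$ and $F=\mathrm{ext}(K,L_F)$. For $F,F'\in\mathcal F(K)$ put

$$Y(F,F')=\varphi_1(F)\cup\varphi_2(W_{F'}).$$

(i) *This union is disjoint.* A common element would be a twinless node of $F\cap W_{F'}$. But twinless nodes of $F$ lie in $K\cup\Gamma(K)\subseteq L_{F'}\cup\Gamma(L_{F'})$, and this set avoids $W_{F'}$.

(ii) *$Y(F,F)$ is infeasible.* There is no arc from $L_F\cup\{r\}$ to $W_F$, and no node of $L_F$ has a twin in $W_F$. By (3), no arc leads from $\varphi_1(F)\cup\{r\}$ to the nonempty set $\varphi_2(W_F)$.

(iii) *If $F\not\subseteq F'$, then $Y(F,F')$ is feasible.* Since $F$ is feasible, it contains a node $v\in\Gamma(F')$. If $v$ were in $L_{F'}$, then $F'\cup\{v\}$ would contradict the maximality of $F'$. Hence $v\in\Gamma(L_{F'})$, so there is an arc $(v,w)$ with $w\in W_{F'}$. The nodes $v$ and $w$ are not twins. By (3), the feasible set $\varphi_1(F)$ has an arc into the strong set $\varphi_2(W_{F'})$, which proves the claim.

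By (i), we have

$$\chi^{Y(F,F)}+\chi^{Y(F',F')}=\chi^{Y(F,F')}+\chi^{Y(F',F)}.$$

If $F$ and $F'$ are incomparable, both sets on the right are feasible by (iii). No valid inequality is then violated by both vectors on the left.

So the sets $F$ for which a given inequality cuts off $Y(F,F)$ form a chain. Since $F\ne V$, such a chain has at most $n$ members. By (ii), the $\rho$ chains of a smallest formulation cover $\mathcal F(K)$. $\square$

The *stages* of a block $(L,W)$ are $K_0=\emptyset$ and $K_{i+1}=\mathrm{ext}(K_i,L)$.

**Lemma 2.**

(a) *As the block varies, the sequence $(K_1,\dots,K_i)$ takes at most $(n\rho)^i$ values.*

(b) *Let $P$ be a path from $r$ in $G[L\cup\{r\}]$ with at most $i$ twinless nodes. Then $P-r$ lies in $K_{i+1}$.*

*Proof.* Part (a) follows from Lemma 1. We prove (b) by induction on $i$. If $P$ has no twinless node, then $P-r$ is a feasible subset of $L\cap T$, so it lies in $K_1\subseteq K_{i+1}$.

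Otherwise let $v$ be the last twinless node of $P$. By induction, the nodes before $v$ lie in $K_i\cup\{r\}$. Hence $v\in K_i\cup\Gamma(K_i)$, and all later nodes are in $T$. Thus $P-r$ is a feasible subset of $L\cap(K_i\cup\Gamma(K_i)\cup T)$. $\square$

### 3.2 Digraphs

A path is *chordless* if no arc leads from one of its nodes to a later node other than the successor. Let $\lambda$ be the largest number of twinless nodes on a chordless path starting at $r$. The root is not counted.

**Theorem 1.** *Every rooted digraph satisfies*

$$\rho\le\sigma\le(n\rho)^{\lambda+1}.$$

*In particular, $\sigma/n\le\rho\le\sigma$ if every node of $V$ has a twin.*

*Proof.* The first inequality is Proposition 1(a). Let $(L,W)$ be a block and $v\in L$. A shortest $(r,v)$ path in $G[L\cup\{r\}]$ is chordless, so $v\in K_{\lambda+1}$ by Lemma 2(b). Hence $L=K_{\lambda+1}$, and Lemma 2(a) gives the bound. $\square$

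For bounded $\lambda$, Proposition 1(c) therefore constructs a formulation in time polynomial in $n$ and the size of the best one.

### 3.3 Undirected Graphs

In this subsection $G$ is connected and undirected, and $n$ counts all of its nodes. A component of $G-N$ is *full* if every node of $N$ has a neighbor in it. The set $N$ is a *minimal separator* if $G-N$ has at least two full components. The essential separators for a root $r$ are exactly the minimal separators that have $r$ in a full component.

Let $s(G)$ be the number of minimal separators, and put $\rho^*(G)=\max_r\rho(G,r)$. A *hole* is an induced cycle of length at least four. Let $\mu$ be the largest number of nodes on a hole that have no twin in $G$, with $\mu=0$ if there is no hole.

**Theorem 2.** *Every connected graph satisfies*

$$\rho^*(G)\le s(G)\le n\,\big(n\rho^*(G)\big)^{\mu+2}.$$

*Proof.* The first inequality follows from Proposition 1(a). For the second, let $N$ be a minimal separator with full components $C$ and $W$. As in [5], choose an inclusion-minimal connected set $Z\subseteq C$ in which every node of $N$ has a neighbor. Choose $u\in Z$ such that $Z\setminus\{u\}$ is connected or empty, and root $G$ at $u$. Then $(L,W)$ with $L=C\setminus\{u\}$ is a block, and $\Gamma(L)=N$.

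We claim that $Z\setminus\{u\}\subseteq K_{\mu+1}$. Assume $|Z|\ge2$, and take a breadth-first tree of $G[Z]$ from $u$. Let $P$ be the tree path from $u$ to a leaf $z\neq u$. This path is induced.

Both $Z\setminus\{u\}$ and $Z\setminus\{z\}$ are connected. By minimality of $Z$, there are $v,v'\in N$ whose only neighbors in $Z$ are $u$ and $z$, respectively. A shortest $(v,v')$ path in $G[W\cup\{v,v'\}]$ forms a hole together with $P$. So at most $\mu$ nodes of $P$ have no twin in $G$.

Moreover, no node of $Z$ is a twin of the root $u$, because such a node would be adjacent to $v$. Hence $P$ has at most $\mu$ twinless nodes in the rooted graph, and Lemma 2(b) puts $P-u$ in $K_{\mu+1}$. Every node of $Z$ lies on such a path, which proves the claim.

It follows that $N\subseteq\Gamma(K_{\mu+1})\subseteq L\cup N$. Since $\Gamma(K_{\mu+1})\cap L\subseteq K_{\mu+2}\subseteq L$, we obtain

$$N=\Gamma(K_{\mu+1})\setminus K_{\mu+2}.$$

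There are $n$ choices for $u$, and Lemma 2(a) bounds the number of stage sequences for each of them. $\square$

An *unrooted formulation* is a linear system whose 0/1 solutions are the connected node sets of $G$, including the empty set. A class $\mathcal G$ is *closed under adding twins* if, for every $G\in\mathcal G$ and every node $v$, adding an adjacent or a nonadjacent twin of $v$ gives a graph in $\mathcal G$ for at least one of the two choices. Bipartite graphs and claw-free graphs are examples.

**Corollary 1.** *Let $\mathcal G$ be a class of connected graphs that has bounded hole length or is closed under adding twins. The following are equivalent:*

(i) *$\mathcal G$ is tame.*

(ii) *The graphs in $\mathcal G$ have unrooted formulations of polynomial size.*

(iii) *The graphs in $\mathcal G$ have formulations of polynomial size for every root.*

*Proof.* The inequalities $y_u+y_v\le1+y(N)$, for minimal separators $N$ that separate $u$ from $v$, form an unrooted formulation. Thus (i) implies (ii). Fixing $y_r=1$ shows that (ii) implies (iii).

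Assume (iii). If the hole length is bounded, Theorem 2 gives (i). Otherwise, given $G\in\mathcal G$, add a twin to each node that lacks one, staying within $\mathcal G$. The resulting graph $G'$ has at most $2n$ nodes and $\mu=0$, so $s(G')$ is polynomially bounded by Theorem 2.

Finally, $s(G)\le s(G')$. Indeed, if $N$ is a minimal $(u,v)$ separator of $G$, then $N\cup(V(G')\setminus V(G))$ contains a minimal $(u,v)$ separator of $G'$, and this separator meets $V(G)$ exactly in $N$. $\square$

For hereditary classes of bounded hole length, this equivalence can also be derived from the forbidden subgraphs in [6, Theorem 3] together with hiding sets. Theorem 2 needs no heredity and applies to each individual graph.

## 4. Tightness of the Bounds

### 4.1 Graphs in Which Every Node Has a Twin

**Proposition 2.** *For every $n$ divisible by four there is a rooted graph with $n$ non-root nodes, $\lambda=0$, $\sigma\ge n/4$ and $\rho=1$.*

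*Proof.* Take disjoint pairs $X_1,W_1,\dots,X_t,W_t$ of nodes, where $t=n/4$. Join $r$ to all nodes of all $X_i$, and join both nodes of $W_i$ to all nodes of $X_1\cup\dots\cup X_i$. Each pair consists of twins, and each of the $t$ sets $X_1\cup\dots\cup X_i$ is essential.

A set is infeasible exactly when the first pair it meets, in the listed order, is some $W_i$. In the inequality

$$\sum_{i=1}^t 9^{-i}\big(3y(X_i)-y(W_i)\big)\ge0,$$

the first pair met determines the sign of the left side. So this single inequality is a formulation. $\square$

### 4.2 Formulations Much Smaller Than the Separator Model

An *arm* of length $m$ has *layers* $P_0,\dots,P_m$, each consisting of two *ports*. For $t=1,\dots,m$ it also has a set $Q_t$ of four *links*, one for each pair in $P_{t-1}\times P_t$. A link is adjacent exactly to its two ports. Let $H=H_{m,c}$ consist of $c$ arms that share $P_0=\{a,b\}$ and are otherwise disjoint. It has $n=6mc+2$ nodes.

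An arm is a subdivided version of the two-lane gadget in [8], and it resembles the twisted ladder of [6]. Those papers use such graphs to obtain exponential lower bounds. We show that $H$ nevertheless has a small formulation, built from conditional versions of indegree inequalities [10].

**Theorem 3.** *We have $\sigma(H,a)\ge2^{mc}$, while $H$ has an unrooted formulation with*

$$O(n^2)+\big(64(m+1)\big)^c$$

*inequalities. Every path or cycle in $H$ has at most $18m+2$ nodes.*

*Proof.* Removing $a$ and $b$ splits a path or cycle into at most three pieces, each inside one arm. This proves the last statement.

In every set $Q_t$ of every arm, choose two links that form a perfect matching between $P_{t-1}$ and $P_t$. Together with all ports, the chosen links induce two components, one containing $a$ and one containing $b$. Every other link is adjacent to both. So the unchosen links form an essential separator, and there are $2^{mc}$ choices.

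*The inequalities.* Within an arm, put $B_t=P_{t-1}\cup Q_t\cup P_t$. The *window* $[i,j]$ consists of the layers $P_i,\dots,P_j$ and the links between them. Put

$$e_{ij}(y)=y(P_i\cup\dots\cup P_j)-y(Q_{i+1}\cup\dots\cup Q_j).$$

A *right seal at $j$* is a set $Z\subseteq Q_{j+1}\cup P_{j+1}$ such that, in $H-Z$, at most one port of $P_j$ is joined by a link to $P_{j+1}$. For $j=m$ we take $Z=\emptyset$. For $i\ge1$, a *left seal at $i$* is a subset of $P_{i-1}\cup Q_i$ with the symmetric property for $P_i$ and $P_{i-1}$. There are at most 64 seals of each kind at each layer.

The formulation consists of three families:

$$y_p+y_q\le1+y(Z),\tag{4}$$

$$e_{ij}(y)\le1+n\,y(Z\cup Z'),\tag{5}$$

$$y_a+y_b-1\le\sum_{\tau=1}^c\Big(2-e^{\tau}_{0,j_\tau}(y)+n\,y(Z_\tau)\Big).\tag{6}$$

- In (4), $Z$ is a subset of some $B_t$ of some arm, $p\in B_t\setminus Z$, and $q$ lies in a different component of $H-Z$ from $p$.
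- In (5), $[i,j]$ is a window of some arm with $i\ge1$, $Z$ is a left seal at $i$, and $Z'$ is a right seal at $j$.
- In (6), we choose for each arm $\tau$ an index $j_\tau\in\{0,\dots,m\}$ and a right seal $Z_\tau$ at $j_\tau$.

Families (4) and (5) have $O(n^2)$ members, and (6) has at most $(64(m+1))^c$.

*Validity.* Let $S$ be connected. Clearly (4) holds. For the other families we use two facts.

- If the ports of $S$ in a window lie in at most $g$ components of the subgraph induced by $S$ on that window, then $e_{ij}(\chi^S)\le g$. This holds because each link joins only two ports.
- A path that avoids a seal and joins two ports of a window cannot leave the window at the sealed end. It would have to leave and return through two different ports.

Inequality (5) is trivial if $S$ meets $Z\cup Z'$. Otherwise it follows from these two facts with $g=1$.

Consider a summand of (6). It is at least 1 if $S$ meets $Z_\tau$. Otherwise, a path in $S$ between ports of the window $[0,j_\tau]$ can leave the window only through $a$ or $b$. So if these ports lie in several components within the window, each such component contains $a$ or $b$. Thus $g\le2$, and the summand is nonnegative.

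The left side of (6) is positive only if $a,b\in S$, and then it equals 1. In this case $S$ contains an $(a,b)$ path, which lies in a single arm $\tau$. Either $S$ meets $Z_\tau$, or this path stays in the window and $g=1$. In both cases the summand of $\tau$ is at least 1.

*Every disconnected set $Y$ is cut off.* The layers of an arm that are met by a component of $H[Y]$ form an interval. Suppose that two components $C,C'$ meet a common layer of an arm, and let $i,\dots,j$ be all layers of that arm met by both.

Each of these layers has one port in $C$ and one in $C'$. For $i<t\le j$, each of the two components contains the link of $Q_t$ that joins its own ports. The other two links are not in $Y$, since they would join $C$ to $C'$. Therefore

$$e_{ij}(\chi^Y)=2.\tag{7}$$

One of the two components does not meet $P_{j+1}$, so $(Q_{j+1}\cup P_{j+1})\setminus Y$ is a right seal at $j$. Likewise, $(P_{i-1}\cup Q_i)\setminus Y$ is a left seal if $i\ge1$.

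If $a$ and $b$ lie in different components of $H[Y]$, apply (7) with these seals in every arm. This gives a violated inequality (6). If some component is a single link $p$, then (4) is violated, with $Z$ the two ports of $p$ and $q$ any other node of $Y$.

In the remaining case, every component contains a port, and some component $C$ avoids $P_0$. It lies in one arm and meets layers $i,\dots,j$ with $i\ge1$. If another component meets one of these layers, then (7), applied to their common layers, gives a violated inequality (5).

Otherwise let $q$ be a port of another component. Suppose that $q$ lies in the same arm beyond layer $j$. Take $p\in C\cap P_j$ and $Z=B_{j+1}\setminus Y$. A $(p,q)$ path avoiding $Z$ would cross from $P_j$ to $P_{j+1}$ inside $Y$. As $P_j\cap Y\subseteq C$, the component $C$ would then meet $P_{j+1}$, which it does not. So $p,q,Z$ define a violated inequality (4). For any other position of $q$, the same argument applies with $p\in C\cap P_i$ and $Z=B_i\setminus Y$. $\square$

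**Corollary 2.**

(a) *The graph $H_{m,1}$ has $6m+2$ nodes and maximum degree at most four. With root $a$, every formulation contained in (1) has at least $2^m$ inequalities, whereas $\rho^*(H_{m,1})=O(m^2)$.*

(b) *Suppose that $\sigma\le C_\ell\,(n\rho)^{\gamma(\ell)}$ holds for all rooted graphs with $\lambda\le\ell$, where $C_\ell$ depends only on $\ell$. Then $\gamma(\ell)=\Omega(\ell/\log\ell)$. The same holds for the exponent in Theorem 2 on graphs with $\mu\le\ell$.*

*Proof.* Part (a) combines Theorem 3 with Proposition 1(b). For (b), fix $m=\lfloor(\ell-2)/18\rfloor$ and let $c\to\infty$. Then $\lambda,\mu\le\ell$ and $\log_2\sigma\ge mc$, whereas

$$\log_2(n\rho^*)\le c\log_2\big(64(m+1)\big)+O(\log n).$$

Hence $\gamma(\ell)\ge m/\log_2(64(m+1))$. $\square$

The saving in part (a) is fragile, as the parity argument of [7, 8] shows.

**Proposition 3.** *Adding one edge to $H_{m,1}$ can raise $\rho(H_{m,1},a)$ from $O(m^2)$ to at least $2^{m-1}$.*

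*Proof.* Write $P_t=\{a_t,b_t\}$ with $a_0=a$, and add the edge $a_mb_0$. Consider the sets that consist of all ports and one perfect matching of links in each $Q_t$. Such a set is connected exactly when an even number of its matchings join $a_{t-1}$ to $b_t$.

Take two of the $2^{m-1}$ disconnected sets and exchange their matchings at a position where they differ. This gives two connected sets with the same sum of incidence vectors. So no valid inequality cuts off both disconnected sets. $\square$

**Conclusion.** When $\lambda$ is bounded, the separator model restricted to essential separators has a size polynomial in $n$ and in the size of the best node-based formulation. The same holds for undirected graphs with bounded $\mu$ and the worst choice of the root. Without such a bound, inequalities that count components can be exponentially more economical. Two questions remain open: whether the best exponent in Theorem 1 is of order $\lambda$ or $\lambda/\log\lambda$ or lies in between, and whether Theorem 2 holds for each fixed root, with $\sigma(G,r)$ and $\rho(G,r)$ in place of $s(G)$ and $\rho^*(G)$.
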